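# How Much Can Feature Clustering Gain in Extreme Regions? Optimal Approximation on the 𝕄-set

Claude

*Autonomous unpublished manuscript*

## Abstract

The MEXICO method of Jalalzai and Leluc summarizes $p$ heavy-tailed features by $m$ mixtures. Each mixture lies in the $\mathbb M$-set, a truncated simplex which forces it to involve a fraction $\delta$ of the features. We ask how well this objective can be optimized in polynomial time, and how the answer depends on the truncation. We give a semidefinite algorithm whose approximation ratio has order
$$\frac1m+\delta+\sqrt{\frac{\delta}{m}}\,\log m ,$$
and prove under the Small-Set Expansion Hypothesis that this order is optimal for every $m$ and $\delta$. The first two terms are available from the margins alone. The third is the gain due to the dependence structure. It dominates only when $m\delta$ is within a factor of about $\log^2m$ of one, and second angular moments suffice to achieve it. For data close to a block model, we also determine within a factor two the exponent of the mass that efficient algorithms can recover.

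## 1. Introduction

In hydrology, finance and system monitoring, a rare event seldom affects all recorded variables. Much of high-dimensional Extreme Value Theory (EVT) therefore looks for groups of features that are large together (Chautru, 2015; Goix et al., 2017; Janßen & Wan, 2020; Fomichov & Ivanovs, 2023). There are exponentially many candidate groups, so the task is computational as well as statistical.

Jalalzai & Leluc (2021) turn it into an optimization problem. They choose $m$ convex combinations of the features, credit each extreme sample with the largest of the $m$ values, and maximize the total. To keep mixtures from collapsing onto single features, they cut off the corners of the simplex at a level $\tau$. They discuss the choice of $\tau$ through the volume of the resulting $\mathbb M$-set, and they optimize by projected gradient steps.

This paper studies another effect of $\tau$. *For a given truncation, how much better can an efficient algorithm do than one which ignores the dependence between features?*

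On the $\mathbb M$-set, the objective turns out to be a weighted form of *catalog segmentation* (Kleinberg et al., 1998), for which the ratio $1/m$ is immediate. Semidefinite programming improves on this for two large catalogs (Dodis et al., 1999; Xu et al., 2003), and approximation schemes are conditionally excluded (Feige, 2002; Saket, 2010). These works do not determine the dependence on $m$ and $\delta$. The closest sharp result is due to Ghoshal & Lee (2022). Under the Small-Set Expansion Hypothesis, they find the optimal ratio $\Theta(\delta\log(1/\delta))$ for selecting *one* dense subgraph on a fraction $\delta$ of the vertices, with running time $p^{\mathrm{poly}(1/\delta)}$. Our formula has that order when $m\delta=1$. It concerns $m$ clusters at once, covers all pairs $(m,\delta)$, and is attained in time polynomial in all parameters.

Our algorithm builds on Gaussian rounding (Goemans & Williamson, 1995; Frieze & Jerrum, 1997) and on the use of isotropy in higher-order Cheeger inequalities (Louis et al., 2012; Lee et al., 2014). Its exponent is the one known for Unique Games, where there are no size constraints (Charikar et al., 2006; Khot et al., 2007). Our reduction uses the shuffled tuples of Raghavendra & Steurer (2010) and Raghavendra et al. (2012). For almost perfect partitions it amounts to a bipartite form of Theorem 3.5 of the latter paper. We analyze it by an induction in the style of De et al. (2013).

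**Contributions.**

*(i)* We give a polynomial-time algorithm for the MEXICO objective. It meets the size constraints exactly and returns disjoint clusters whenever $m\delta\le1$, while competing with the best overlapping solution.

*(ii)* We prove a conditional lower bound that matches its ratio up to a universal constant, for every number of clusters and every truncation.

*(iii)* If $m$ equal blocks capture a share $1-\epsilon$ of the extremal mass, we recover a share of essentially $m^{-\epsilon/(2-\epsilon)}$. Recovering $4m^{-\epsilon/(4-3\epsilon)}$ is hard.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\Delta_p$ for the probability simplex and $\mathbf 1_K$ for the indicator vector of $K$. Matrices are in bold, $\preceq$ is the semidefinite order, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max(t,0)$. For $t\in[0,1]$, set
$$\psi(t)=\frac{2t}{1+t}.$$

**Outline.** Section 2 states the problem, Section 3 describes the algorithm and Section 4 contains the main results. Section 5 concludes. All proofs are in the appendix.

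## 2. Preliminaries

### 2.1. Mathematical background

Let $\mathbf X=(x_{ai})$ be a nonnegative $k\times p$ matrix whose rows $\mathbf X_a$ are extreme samples or their angles. Zero rows are discarded. A *mixture matrix* $\mathbf W$ has $m\ge2$ columns in $\Delta_p$, and its *retained mass* is
$$\theta(\mathbf W)=\sum_{a=1}^k\max_{j\le m}\,(\mathbf X\mathbf W)_{aj}.$$
The empirical risk of MEXICO equals $\big(\sum_{a,i}x_{ai}-\theta(\mathbf W)\big)/(kp)$. Minimizing it thus means maximizing $\theta$, and all our ratios refer to $\theta$.

**Definition 1 (Standardized matrix).** The matrix $\mathbf X$ is *standardized* if each of its columns sums to one.

This is the discrete counterpart of Pareto standardization. If $\xi_1,\dots,\xi_k$ are independent unit Fréchet variables, the vector with coordinates $X^i=\max_ax_{ai}\xi_a$ then has unit Fréchet margins, and
$$\theta(\mathbf W)=\lim_{t\to\infty}t\,\mathbb P\big(\|X\mathbf W\|_\infty>t\big).$$
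So $\theta(\mathbf W)$ is the extremal coefficient of the $m$ mixtures. It equals $1$ when their tails are completely dependent and $m$ when they are asymptotically independent.

Our lower bounds rest on the following assumption. In a regular multigraph on a vertex set $V$, let $\mathsf e(B,B')$ be the probability that a uniformly random directed edge goes from $B$ to $B'$.

**Definition 2 (Small-Set Expansion Hypothesis, SSEH; Raghavendra & Steurer, 2010).** For every $\eta>0$ there is $\nu>0$ such that it is NP-hard to distinguish the following cases.

- *Yes:* some $S\subset V$ of size $\nu|V|$ has $\mathsf e(S,S)\ge(1-\eta)\nu$.
- *No:* every $S\subset V$ of size $\nu|V|$ has $\mathsf e(S,S)\le\eta\nu$.

### 2.2. Framework & Problem Statement

The $\mathbb M$-set is
$$\mathcal S_p^\tau=\Delta_p\cap[0,r]^p,\qquad r=\frac{1+\tau(p-1)}p .$$
We assume that $s=1/r$ is an integer, and write $\theta^\star$ for the maximum of $\theta$ over matrices with columns in $\mathcal S_p^\tau$. The vertices of $\mathcal S_p^\tau$ are the vectors $\mathbf 1_K/s$ with $|K|=s$. Since $\theta$ is convex,
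$$\theta^\star=\max_{|K_1|=\dots=|K_m|=s}\ \frac1s\sum_a\max_j\sum_{i\in K_j}x_{ai}.\tag{1}$$
Define
$$\delta=\frac sp,\qquad\kappa=m\delta,\qquad\bar\theta=\min\Big(m,\frac1\delta\Big),\qquad\omega=\min\Big(\sqrt\kappa,\frac1{\sqrt\kappa}\Big).$$
The clusters can be disjoint exactly when $\kappa\le1$, and disjoint clusters partition the features when $\kappa=1$.

For standardized $\mathbf X$, every feasible $\mathbf W$ satisfies $1\le\theta(\mathbf W)\le\bar\theta$. Clusters chosen without looking at the data therefore have ratio $1/\bar\theta=\max(1/m,\delta)$. This is the baseline to beat. The relevant signal strength will be
$$\rho=\omega\,\frac{\theta^\star}{\bar\theta}=\sqrt{\frac\delta m}\;\theta^\star\in(0,1].\tag{2}$$

**Remark 1 (Other radii).** If $1/r$ is not an integer, take $s=\lceil1/r\rceil$. A vertex of $\mathcal S_p^\tau$ has at most $s$ nonzero entries, each at most $2/s$. The optimum thus lies between (1) and twice (1).

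## 3. Feature Mixtures from Second Moments

In this section $\mathbf X$ is standardized.

### 3.1. Semidefinite Relaxation

Let $\pi_a=\sum_ix_{ai}$, so that $\sum_a\pi_a=p$, and put
$$\boldsymbol\Sigma=\sum_a\frac{\mathbf X_a^\top\mathbf X_a}{\pi_a}.$$
This is the second moment matrix of the $\ell_1$ angular measure. Matrices of this kind underlie principal component analysis of extremes (Cooley & Thibaud, 2019; Drees & Sabourin, 2021). For $n\in[m]$, define $\sigma_n\ge0$ by
$$\sigma_n^2=\max\Big\{\frac{\operatorname{tr}(\boldsymbol\Sigma\mathbf Y)}n\ :\ 0\preceq\mathbf Y\preceq\mathbf I,\ \ \operatorname{tr}\mathbf Y\le n,\ \ Y_{ii}\le\frac1s\ \text{ for all } i\Big\}.\tag{3}$$
Without its last constraint, (3) would select the $n$ leading principal components. That constraint is the cap of the $\mathbb M$-set, imposed on the diagonal.

**Proposition 1 (Relaxation).** *For every $n\in[m]$, we have $\sigma_n\ge\sqrt{\delta/m}\,(\theta^\star-n)$.*

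### 3.2. Rounding to the $\mathbb M$-set

Fix an integer $D\ge2$. A *$D$-hash* maps a unit vector $u$ to $h(u)=\arg\max_{d\le D}\langle g_d,u\rangle$, where the $g_d$ are independent standard Gaussian vectors. For unit vectors with $\langle u,u'\rangle=t$, set
$$F_D(t)=D\,\mathbb P\big(h(u)=h(u')\big),$$
and let $\psi_D(t)=\log F_D(t)/\log D$ for $t\in[0,1]$.

**Algorithm 1.** *Require:* $\boldsymbol\Sigma$, $m$, $s$, $D$. For each $n=D^b\le m$ with $b\ge0$:

1. Solve (3). Write $Y_{il}=\sqrt{y_iy_l}\,\langle u_i,u_l\rangle$ with $y_i=Y_{ii}$ and unit vectors $u_i$.
2. Activate each feature $i$ independently with probability $sy_i$.
3. Draw $b$ independent $D$-hashes $H=(h_1,\dots,h_b)$. Sort the active features into $n$ cells according to $H(u_i)$.
4. In each cell with more than $s$ features, keep a uniformly random subset of size $s$.
5. Add $m-n$ empty cells. Fill every cell up to size $s$, keeping the cells disjoint if $\kappa\le1$. Let $\mathbf W_n$ be the associated mixture matrix.

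*Return* the candidate $\widehat{\mathbf W}$ with the largest value of $\theta$.

Only the final comparison uses more of the data than $\boldsymbol\Sigma$. The running time is polynomial in $m$ and the size of $\mathbf X$. We treat (3) as solved exactly, since an additive error $m^{-2}$ would only change the constants in Section 4.

**Proposition 2 (Rounding).** *For $n=D^b\le m$,*
$$\mathbb E\,\theta(\mathbf W_n)\ \ge\ \frac{n^{\psi_D(\sigma_n)}}{32D^8}.$$
*The function $\psi_D$ is nondecreasing with values in $[0,1]$, and $\psi_2(t)\ge2t/\pi$. For every $\varepsilon>0$ there is $D$ such that $\psi_D\ge\psi-\varepsilon$ on $[0,1]$.*

No other rounding of (3) can improve the exponent $\psi$.

**Proposition 3 (Sharpness of the rounding).** *Let $t\in(0,1)$ and $\varepsilon>0$. For all large $m$ there is a standardized instance with $\kappa=1$, $\sigma_m\ge t-\varepsilon$ and $\theta^\star\le m^{\psi(t)}$.*

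## 4. Theoretical Study

We first bound the extremal coefficient that can be reached in polynomial time, from below and from above. The optimal ratio then follows.

**Theorem 1 (Guarantee).** *Let $\mathbf X$ be standardized, with $\rho$ as in (2).*

*(a) There is a universal $c>0$ such that Algorithm 1 with $D=2$ satisfies $\mathbb E\,\theta(\widehat{\mathbf W})\ge c\,m^{\rho/\pi}$.*

*(b) For every $\varepsilon>0$ there are $D$ and $c_\varepsilon>0$, depending only on $\varepsilon$, such that $\mathbb E\,\theta(\widehat{\mathbf W})\ge c_\varepsilon\,m^{\psi(\rho)-\varepsilon}$.*

**Theorem 2 (Hardness).** *Assume SSEH. Fix $m\ge2$, rationals $\delta\in(0,1)$ and $\lambda\in(0,1]$, and $\beta<\lambda/2$. For standardized matrices it is NP-hard to distinguish the following cases.*

- *Yes: some $m$ clusters of size $\delta p$, disjoint if $\kappa\le1$, achieve $\theta\ge\beta\bar\theta$.*
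- *No: $\theta^\star\le3\,m^{\psi(\lambda\omega)}$.*

*When $\kappa=1$, the same holds for every $\beta<\lambda/(2-\lambda)$.*

Suppose we are promised that $\theta^\star\ge\beta\bar\theta$, with $\beta<1/2$. By the two theorems, the exponent of $m$ that can be reached efficiently lies between $\psi(\beta\omega)$ and $\psi(2\beta\omega)\le2\psi(\beta\omega)$. Taking the least favorable $\beta$ answers the question of the introduction.

**Theorem 3 (Optimal ratio).** *Let*
$$\alpha(m,\delta)=\frac1m+\delta+\sqrt{\frac\delta m}\,\log m .$$

*(a) There are a universal $c>0$ and a randomized polynomial-time algorithm which, for every nonnegative matrix $\mathbf X$ and all $m,s$, returns a feasible $\mathbf W$ with $\mathbb E\,\theta(\mathbf W)\ge c\,\alpha(m,\delta)\,\theta^\star$.*

*(b) Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each fixed $m\ge2$ and rational $\delta\in(0,1)$, no randomized polynomial-time algorithm has expected ratio $33\,\alpha(m,\delta)$, even on standardized matrices.*

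*For $\kappa\le1$, both statements also hold when the clusters are required to be disjoint.*

Part (a) needs no standardization. It therefore applies directly to the empirical MEXICO problem, and to weighted catalog segmentation.

**Remark 2 (Selection of $\tau$).** Up to constants, the optimal ratio exceeds the baseline $1/\bar\theta$ by the factor
$$1+\frac{\log m}{\sqrt\kappa+1/\sqrt\kappa},\qquad\text{where }\ \kappa=\frac m{1+\tau(p-1)}.$$
There are three regimes.

| Coverage $\kappa$ | Order of the optimal ratio | Order of the gain |
|---|---|---|
| $\kappa\lesssim\log^{-2}m$ | $1/m$ | $1$ |
| $\log^{-2}m\lesssim\kappa\lesssim\log^2m$ | $\sqrt\kappa\,\log m/m$ | $\omega\log m$ |
| $\kappa\gtrsim\log^2m$ | $\kappa/m$ | $1$ |

The gain peaks at $\tau=(m-1)/(p-1)$, where the clusters can just partition the features. The lower bounds concern clusters whose size grows with $p$. For $s=1$, problem (1) is monotone submodular maximization and has ratio $1-1/e$ (Nemhauser et al., 1978).

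The premise of MEXICO is that the exponent measure is nearly a sum of measures carried by disjoint blocks. When $\kappa=1$, the quantity $\theta/m$ measures this. It is the share of the total mass captured when each sample keeps only its best cluster.

**Corollary 1 (Approximate block models).** *Let $\kappa=1$ and $\epsilon\in(0,1)$. Suppose that some partition into $m$ equal blocks captures a share at least $1-\epsilon$. For every $\gamma>0$, one can find in polynomial time a partition into $m$ equal blocks with expected share at least*
$$c_\gamma\,m^{-\epsilon/(2-\epsilon)-\gamma}.$$
*Under SSEH, finding one with share at least $4\,m^{-\epsilon/(4-3\epsilon)}$ is NP-hard.*

## 5. Conclusion

Under SSEH, we have determined up to a universal constant how well the MEXICO objective can be approximated on every $\mathbb M$-set. In the worst case, the dependence structure improves on the baseline ratio by a factor of order at most $\log m$, and second angular moments deliver that improvement.

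The results are worst-case statements, and we have not tuned the constants for practical use. We leave open whether the factor two between the exponents of Theorems 1 and 2 can be removed, and whether SSEH can be replaced by $\mathrm P\ne\mathrm{NP}$.

# Appendix

## A. Proofs of Theorems & Propositions

For standardized $\mathbf X$, draw a uniform feature $I$, and then a row $A$ with $\mathbb P(A=a\mid I=i)=x_{ai}$. For clusters of size $s$,
$$\theta=\frac1\delta\max_{B_1,\dots,B_m}\sum_j\mathbb P(I\in K_j,\ A\in B_j),\tag{4}$$
where the maximum runs over partitions of the rows.

### A.1. Proof of Proposition 1

Take optimal clusters and delete every feature that belongs to more than $m/n$ of them. At most $ns$ features are deleted, and each has total mass one. The remaining sets $K_j'$ therefore have value $\theta'\ge\theta^\star-n$ in (1). Put
$$\mathbf Y=\frac n{ms}\sum_j\mathbf 1_{K_j'}\mathbf 1_{K_j'}^\top .$$
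Then $Y_{ii}\le1/s$ and $\operatorname{tr}\mathbf Y\le n$. By Cauchy–Schwarz, $z^\top\mathbf Yz\le\frac nm\sum_j\sum_{i\in K_j'}z_i^2\le\|z\|^2$, so $\mathbf Y$ is feasible. Using Cauchy–Schwarz again, with $\sum_a\pi_a=p$,
$$\sigma_n^2\ge\frac1{ms}\sum_a\frac{\big(\max_j\sum_{i\in K_j'}x_{ai}\big)^2}{\pi_a}\ge\frac{(s\theta')^2}{msp}=\frac\delta m\,\theta'^2.\qquad\blacksquare$$

### A.2. Proof of Proposition 2

**Step 1 – The collision function.** Let $f_d$ be the indicator that the $d$-th coordinate of a vector in $\mathbb R^D$ is the largest. Let $f_{d,\ell}$ be its Hermite component of degree $\ell$. Then
$$F_D(t)=D\sum_{d\le D}\sum_{\ell\ge0}\|f_{d,\ell}\|_{L^2}^2\,t^\ell .$$
So $F_D$ has nonnegative coefficients, $F_D(0)=1$ and $F_D(1)=D$. Hence $\psi_D$ is nondecreasing with values in $[0,1]$. Since $F_2(t)=1+\frac2\pi\arcsin t$ and $\log_2(1+x)\ge x$ on $[0,1]$, we get $\psi_2(t)\ge2t/\pi$.

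Fix $t\in(0,1)$, let $L=\sqrt{2\log D}$, and let $G,G'$ be standard normal variables with correlation $t$. A collision occurs if one index exceeds $L$ for both vectors and no other index exceeds $L$ for either. As $\mathbb P(G>L)\le1/(2D)$,
$$F_D(t)\ge D^2\,\mathbb P(G>L,\,G'>L)\,(1-1/D)^{D-1}.$$
On $[L,L+1]^2$ the density of $(G,G')$ is $\exp(-L^2/(1+t)+O_t(L))$. Thus $\liminf_{D\to\infty}\psi_D(t)\ge2-2/(1+t)=\psi(t)$. Applying this on a finite grid and using monotonicity gives the uniform statement.

**Step 2 – Correlations.** The case $b=0$ is trivial, so let $b\ge1$. Let $v_a$ be a unit vector in the direction of $\sum_ix_{ai}\sqrt{y_i}\,u_i$, chosen arbitrarily if this sum vanishes. Set $t_{ai}=\langle u_i,v_a\rangle$. By Cauchy–Schwarz,
$$\mathbf X_a\mathbf Y\mathbf X_a^\top\le\Big(\sum_ix_{ai}\sqrt{y_i}\,(t_{ai})_+\Big)^2\le\pi_a\sum_ix_{ai}y_i\,(t_{ai})_+^2 .$$
The weights $w_{ai}=x_{ai}y_i/n$ therefore satisfy
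$$\sum_{a,i}w_{ai}\le1,\qquad\sum_{a,i}w_{ai}\,(t_{ai})_+^2\ge\sigma_n^2 .\tag{5}$$
In particular $\sigma_n\le1$.

**Step 3 – Overflow of a cell.** Fix $(a,i)$ with $t_{ai}\ge0$ and $y_i>0$. Let $\mathcal E$ be the event that $i$ is active and $H(u_i)=H(v_a)$. Then $\mathbb P(\mathcal E)=sy_iF_D(t_{ai})^b/n$. Let $N$ count the other active features in the cell of $i$. By independence,
$$\mathbb E[N\mid\mathcal E]=s\sum_{l\ne i}y_l\,q_l^b,\qquad q_l=\mathbb P\big(h(u_l)=h(u_i)\mid h(u_i)=h(v_a)\big).$$

Let $c_l$ be the length of the projection of $u_l$ on $\operatorname{span}(u_i,v_a)$. The matrix $\sum_ly_lu_lu_l^\top$ has the same nonzero eigenvalues as $\mathbf Y\preceq\mathbf I$, so
$$\sum_ly_lc_l^2\le2 .\tag{6}$$

If $c_l<1$, let $z$ be the normalized component of $u_l$ orthogonal to that span. Then $h(z)$ is uniform and independent of $(h(u_i),h(v_a))$. If $h(u_l)\ne h(z)$, some hyperplane $(g_d-g_{d'})^\perp$ separates $u_l$ from $z$. This has probability at most $\binom D2\arcsin(c_l)/\pi\le D^2c_l/4$. The conditioning event in $q_l$ has probability at least $1/D$, so
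$$q_l\le\frac1D+\frac{D^3c_l}4 .$$

We split $\sum_ly_lq_l^b$ into three parts.

- If $c_l\le1/(bD^4)$, then $q_l^b\le e^{1/4}/n$. These terms contribute at most $2$.
- If $1/(bD^4)<c_l\le D^{-3}$, then $q_l\le3/4$. By (6), these terms contribute at most $2D^8b^2(3/4)^b\le14D^8$.
- By (6), the terms with $c_l>D^{-3}$ contribute at most $2D^6$.

Hence $\mathbb E[N\mid\mathcal E]\le Cs$ with $C=15D^8$. Given $N$, feature $i$ survives line 4 with probability $\min(1,s/(N+1))\ge s/(s+N)$. By Jensen's inequality, it survives with probability at least $1/(1+C)$ given $\mathcal E$.

**Step 4 – Final bound.** Assign row $a$ to the cell $H(v_a)$. Filling the cells only adds mass, so
$$(1+C)\,\mathbb E\,\theta(\mathbf W_n)\ge\sum_{a,i:\ t_{ai}\ge0}w_{ai}F_D(t_{ai})^b .$$
Define $\Psi$ on $[0,1]$ by $\Psi(t^2)=\frac12\big(F_D(t)^b+F_D(-t)^b\big)-1$. This is a power series with nonnegative coefficients and $\Psi(0)=0$, so it is convex and nondecreasing. Also $\frac12F_D(t)^b-1\le\Psi(t^2)\le F_D(t)^b$ for $t\ge0$.

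Apply Jensen's inequality to (5), placing any missing weight at zero. This gives
$$(1+C)\,\mathbb E\,\theta(\mathbf W_n)\ge\Psi(\sigma_n^2)\ge\tfrac12\,n^{\psi_D(\sigma_n)}-1 .$$
Adding the inequality $\mathbb E\,\theta(\mathbf W_n)\ge1$ and using $2(2+C)\le32D^8$ ends the proof. $\blacksquare$

### A.3. Proof of Proposition 3

Let $G,G'$ be standard Gaussian vectors in $\mathbb R^m$ with cross-covariance $t\mathbf I$. Cut $\mathbb R^m$ along coordinate quantiles into $p$ boxes $C_i$ of equal probability, with $m\mid p$. Put $x_{ai}=\mathbb P(G'\in C_a\mid G\in C_i)$. This matrix is doubly stochastic.

Gaussian hypercontractivity (Nelson, 1973) gives, for Borel sets $K$ and $B$,
$$\mathbb P(G\in K,\,G'\in B)\le\big(\mathbb P(G\in K)\,\mathbb P(G'\in B)\big)^{1/(1+t)}.$$
By (4) and concavity, $\theta^\star\le m^{2-2/(1+t)}=m^{\psi(t)}$.

Let $\widehat G=G/\|G\|$, $\widehat G'=G'/\|G'\|$ and $\phi_i=\sqrt{m/p}\;\mathbb E[\widehat G\mid G\in C_i]$. Then $\|\phi_i\|^2\le1/s$ and $\sum_i\phi_i\phi_i^\top\preceq m\,\mathbb E\,\widehat G\widehat G^\top=\mathbf I$. The Gram matrix of the $\phi_i$ is thus feasible in (3) for $n=m$. By Cauchy–Schwarz,
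$$\sigma_m\ge\Big(\frac1m\sum_a\Big\|\sum_ix_{ai}\phi_i\Big\|^2\Big)^{1/2}\ge\frac1m\sum_{a,i}x_{ai}\langle\phi_a,\phi_i\rangle .$$
As the boxes are refined, the right side tends to $\mathbb E\langle\widehat G,\widehat G'\rangle$. By the law of large numbers, this tends to $t$ as $m\to\infty$. $\blacksquare$

### A.4. Proof of Theorem 1

Since $\theta^\star\le1/\delta$, we have $\rho^2m=\delta\theta^{\star2}\le\theta^\star$.

(a) If $\theta^\star\ge2$, let $n$ be the largest power of two not exceeding $\theta^\star/2$. Proposition 1 gives $\sigma_n\ge\rho/2$, so Proposition 2 gives
$$\mathbb E\,\theta(\widehat{\mathbf W})\ge2^{-13}(\theta^\star/4)^{\rho/\pi}.$$
This also holds when $\theta^\star<2$, because $\theta\ge1$. Finally, $(\theta^\star/4)^{\rho/\pi}\ge(\rho/2)^{2\rho/\pi}m^{\rho/\pi}\ge\frac12m^{\rho/\pi}$.

(b) We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/3$ and choose $D$ with $\psi_D\ge\psi-\varepsilon'$. If $\rho\le\varepsilon'$ or $m<\varepsilon'^{-3}$, the claim follows from $\theta\ge1$.

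Otherwise $\varepsilon'\theta^\star\ge\varepsilon'^3m\ge1$. Let $n$ be the largest power of $D$ not exceeding $\varepsilon'\theta^\star$. Then $n\ge\varepsilon'^3m/D$ and $\sigma_n\ge\rho-\varepsilon'$. Since $\psi$ is $2$-Lipschitz, $\psi_D(\sigma_n)\ge\psi(\rho)-\varepsilon$. Proposition 2 now gives the claim with $c_\varepsilon=\varepsilon'^3/(32D^9)$. $\blacksquare$

### A.5. Proof of Theorem 2

We build the instance in Step 1 and treat the Yes case in Step 2. Steps 3 to 5 treat the No case.

In Definition 2 we may assume that $\nu|V|$ is an integer at least $2$. A uniformly random set of that size has $\mathbb E\,\mathsf e(S,S)\ge\nu^2/2$, so No instances exist only if $\nu\le2\eta$. We assume this as well.

**Step 1 – Construction.** Let $q=\min(1,\kappa)$ and $q'=\min(1,1/\kappa)$, so that $\sqrt{qq'}=\omega$. Put
$$T_0=\begin{cases}-\kappa^{-1}\log(1-\kappa)&\text{if }\kappa<1,\\ \infty&\text{if }\kappa=1,\\ \kappa&\text{if }\kappa>1.\end{cases}$$
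The reduction has an integer parameter $N$ and parameters $T,\gamma>0$ with $T+\gamma<T_0$. These are fixed in Step 2, and $\eta$ is chosen last. Set $R=\lfloor T/\nu\rfloor$ and $R'=\lceil\gamma/\nu\rceil$.

A *symbol* is an element $(v,j,t)$ of $\Omega=V\times[m]\times[N]$, with vertex $v$, color $j$ and rank $t$. A *linked pair* consists of two symbols with a common uniform color and rank, whose vertices form a uniformly random directed edge. Draw strings $Z,Z'$ of length $R+R'$, independently across positions, as follows.

- At a position $l\le R$, draw a linked pair with probability $\lambda$, and two independent uniform symbols otherwise.
- At a position $l>R$, draw two independent uniform symbols.
- Independently, keep each symbol of $Z$ with probability $q$ and each symbol of $Z'$ with probability $q'$. Replace the others by a blank $*$.

Let $\bar Z,\bar Z'$ be these strings after two independent uniform shuffles. Choose $p$ so that $\delta p$ and all the numbers $p\,\mathbb P(\bar Z=z)$ are integers. For each string $z$, create $p\,\mathbb P(\bar Z=z)$ features. The column of each of them is the conditional law of $\bar Z'$ given $\bar Z=z$.

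This matrix is standardized. It has polynomial size because $R+R'$ is a constant. In (4), the strings of $I$ and $A$ have the joint law of $(\bar Z,\bar Z')$.

**Step 2 – The Yes case.** Call a symbol *special* if its vertex lies in $S$. The *leader* of a string is its special symbol of smallest rank, provided exactly one position attains that rank. Let $B_j$ consist of the rows whose leader has color $j$.

If $\kappa\le1$, let $K_j$ consist of the features whose leader has color $j$. These sets are disjoint. By symmetry of the colors, each has density at most $\frac1m\big(1-(1-\kappa\nu)^{R+R'}\big)$.

If $\kappa>1$, let $K_j$ consist of the features containing a special symbol of color $j$. Its density is at most $(R+R')\nu/m$.

Since $T+\gamma<T_0$, in both cases the densities are at most $\delta$ for small $\eta$. We may therefore fill the $K_j$ up to size $s$, disjointly if $\kappa\le1$.

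Call a position $l\le R$ *good at rank $t$* if it carries a linked pair of rank $t$ whose two symbols are special and kept. This has probability at least $\lambda qq'(1-\eta)\nu/N$.

Say that a position *competes at rank $t$* if it carries a special symbol of rank at most $t$. Here we inspect both strings if $\kappa\le1$, and only $Z'$ if $\kappa>1$. By inclusion–exclusion, a position $l\le R$ competes with probability at most $(w+\eta)\nu t/N$, where
$$w=1+\kappa-\lambda\kappa\ \ \text{ if }\kappa\le1,\qquad w=1/\kappa\ \ \text{ if }\kappa>1 .$$

Consider the events that $l$ is good at rank $t$ and no other position in $[R]$ competes at rank $t$. They are disjoint as $(l,t)$ varies. Each implies that $I\in K_j$ and $A\in B_j$ for some $j$, unless one of the last $R'$ positions carries a special symbol. By (4),
$$\delta\theta\ \ge\ \sum_{t=1}^N\frac{R\lambda qq'(1-\eta)\nu}N\Big(1-\frac{(w+\eta)\nu t}N\Big)^{R-1}-2R'\nu .$$
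As $\eta\to0$, the right side tends to $\frac{\lambda qq'T}N\sum_te^{-wTt/N}-2\gamma$. Take $T$ close to $T_0$ (large if $T_0=\infty$), $\gamma$ small and $N$ large. For all small $\eta$, the ratio $\theta/\bar\theta$ then exceeds any prescribed number below
$$\beta_0=\lambda q'\int_0^{T_0}e^{-wu}\,du ,$$
where we used $\delta\bar\theta=q$.

If $\kappa>1$, then $\beta_0=\lambda(1-1/e)$. If $\kappa=1$, then $\beta_0=\lambda/(2-\lambda)$. If $\kappa<1$, then $T_0\ge1$ and $w\le1+\kappa$, so
$$\beta_0\ge\lambda\,\frac{1-(1-\kappa)e^{-T_0}}{1+\kappa}\ge\frac\lambda2 .$$
This proves the Yes case and fixes $T,\gamma,N$.

**Step 3 – One position in the No case.** Let $\varrho=\lambda\omega$ and $l\le R$. Erasures are independent, so for real functions $u,u'$ on $\Omega\cup\{*\}$,
$$\operatorname{Cov}\big(u(Z_l),u'(Z_l')\big)=\lambda qq'\operatorname{Cov}_{\mathrm{linked}}(u,u').\tag{7}$$
Under the uniform law on $\Omega$, the variance of $u$ is at most $\operatorname{Var}u(Z_l)/q$, and that of $u'$ is at most $\operatorname{Var}u'(Z'_l)/q'$. Hence
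$$\operatorname{Cov}\big(u(Z_l),u'(Z_l')\big)\le\varrho\,\sqrt{\operatorname{Var}u(Z_l)\,\operatorname{Var}u'(Z_l')} .\tag{8}$$

Next, let $P,P'\subset V$ have density at most $M\nu$. Cut each into at most $\lceil3M\rceil$ pieces of size at most $\nu|V|/2$. Any two pieces lie in a common set of size $\nu|V|$, so the No assumption gives $\mathsf e(P,P')\le\lceil3M\rceil^2\eta\nu$.

Now let $E,E'\subset\Omega\cup\{*\}$ satisfy $\mathbb P(Z_l\in E)\le M\nu$ and $\mathbb P(Z_l'\in E')\le M\nu$. The vertices occurring in $E$ and $E'$ form sets $P,P'$ of density at most $mNM\nu/(qq')$. By (7) and $\nu\le2\eta$,
$$\mathbb P(Z_l\in E,\ Z_l'\in E')\le M^2\nu^2+\mathsf e(P,P')\le C_M\,\eta\nu ,\tag{9}$$
where $C_M$ does not depend on $\eta$, $\nu$ or the graph.

**Step 4 – Approximate hypercontractivity.** Let $\chi=1/(1+\varrho)$. For $\varepsilon>0$, put $J(x,y)=\big((x+\varepsilon)(y+\varepsilon)\big)^\chi$ on $[0,1]^2$.

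**Lemma 1.** *Fix $\varepsilon>0$. If $\eta$ is small enough, then in the No case all permutation-invariant functions $f,g$ with values in $[0,1]$ satisfy*
$$\mathbb E\,f(Z)g(Z')\le J\big(\mathbb Ef(Z),\mathbb Eg(Z')\big)+\varepsilon .$$

*Proof.* Let $f_l$ and $g_l$ be the conditional expectations of $f(Z)$ and $g(Z')$ given the first $l$ positions of both strings. The two strings are independent beyond position $R$, and $xy\le J(x,y)$. Therefore
$$\mathbb E\,f(Z)g(Z')=\mathbb E\,f_Rg_R\le\mathbb E\,J(f_R,g_R).$$

Fix $l\le R$ and condition on the first $l-1$ positions. Write $x=f_{l-1}$, $y=g_{l-1}$, $U=f_l-x$ and $U'=g_l-y$. Then $U=u(Z_l)$ and $U'=u'(Z_l')$ are centered and bounded by one.

By symmetry of $f$, the variables $u(Z_{l'})$ with $l'\ge l$ are the projections of $f(Z)-x$ on the remaining single positions. They are orthogonal, and there are at least $R'$ of them. The same holds for $g$. Bessel's inequality thus gives, for every history,
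$$\mathbb EU^2\le\nu/\gamma,\qquad\mathbb EU'^2\le\nu/\gamma .\tag{10}$$

Fix $\zeta\in(0,1)$, and set $\tilde U=U\mathbf 1_{\{|U|\le\zeta\}}$ and $\tilde U'=U'\mathbf 1_{\{|U'|\le\zeta\}}$. With $J$ and its derivatives evaluated at $(x,y)$, let
$$Q=\tfrac12J_{xx}\tilde U^2+J_{xy}\tilde U\tilde U'+\tfrac12J_{yy}\tilde U'^2 .$$
We claim that, for a constant $C$ depending only on $J$,
$$J(x+U,y+U')\le J+J_xU+J_yU'+Q+C\zeta(U^2+U'^2)+C\,\mathbf 1_{\{|U|>\zeta^2,\ |U'|>\zeta^2\}} .\tag{11}$$

To see this, write the left side as $J(x+U,y)+J(x,y+U')-J(x,y)+\Lambda$, where $\Lambda$ is the signed integral of $J_{xy}$ over the rectangle with sides $U,U'$. We have
$$J(x+U,y)\le J+J_xU+\tfrac12J_{xx}\tilde U^2+O(\zeta U^2).$$
This follows from Taylor's formula if $|U|\le\zeta$, and from concavity in $x$ otherwise. The second variable is handled in the same way.

If both increments are at most $\zeta$ in absolute value, then $\Lambda=J_{xy}\tilde U\tilde U'+O(\zeta|UU'|)$. If not, then $\tilde U\tilde U'=0$ and $\Lambda=O(|UU'|)$. In that case either both increments exceed $\zeta^2$ in absolute value, or $|UU'|\le\zeta(U^2+U'^2)$. This proves (11).

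We now take conditional expectations in (11). The linear terms vanish. Direct computation gives $J_{xx}<0$, $J_{yy}<0$, $J_{xy}>0$ and $J_{xx}J_{yy}=\varrho^2J_{xy}^2$. By (8) and the inequality of arithmetic and geometric means,
$$\mathbb EQ\le J_{xy}\,\mathbb E\tilde U\;\mathbb E\tilde U'\le J_{xy}\Big(\frac\nu{\gamma\zeta}\Big)^2 .$$
The second inequality uses $|\mathbb E\tilde U|=|\mathbb E(U-\tilde U)|\le\mathbb EU^2/\zeta$ and (10).

By (10) and Chebyshev's inequality, (9) applies to the last term of (11) with $M=1/(\gamma\zeta^4)$. Since $\nu\le2\eta$, we obtain
$$\mathbb E\,J(f_l,g_l)\le\mathbb E\,J(f_{l-1},g_{l-1})+\frac{2C\zeta\nu}\gamma+C'\eta\nu ,$$
where $C'$ depends on $\zeta$ and the fixed parameters, but not on $\eta$, $\nu$ or the graph. Summing over $l\le R\le T/\nu$ gives a total error of at most $2CT\zeta/\gamma+C'T\eta$. Choose first $\zeta$ and then $\eta$ to make this at most $\varepsilon$. $\square$

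**Step 5 – Final upper bound.** Take any clusters $K_j$ of size $s$ and any partition $B_1,\dots,B_m$ of the rows. Let $f^j(z)$ be the fraction of the copies of $z$ that lie in $K_j$, averaged over all shuffles of $z$. Let $g^j$ be the indicator of $B_j$, averaged over shuffles. Then
$$\mathbb P(I\in K_j,\ A\in B_j)=\mathbb E\,f^j(Z)g^j(Z'),\qquad\mathbb Ef^j=\delta,\qquad\sum_j\mathbb Eg^j=1 .$$
By (4), Lemma 1 and concavity of $J$ in its second variable,
$$\theta^\star\le\frac m\delta\Big(J\big(\delta,\tfrac1m\big)+\varepsilon\Big).$$
As $\varepsilon\to0$, the right side tends to
$$(m/\delta)^{1-\chi}=m^{\psi(\varrho)}\,\kappa^{-\varrho/(1+\varrho)} .$$
The last factor is at most $1$ if $\kappa\ge1$. It is at most $\kappa^{-\sqrt\kappa}\le e^{2/e}<3$ if $\kappa<1$. Choosing $\varepsilon$ small, and then $\eta$ small, gives $\theta^\star\le3m^{\psi(\lambda\omega)}$. $\blacksquare$

### A.6. Proof of Theorem 3

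Note first that
$$\frac\alpha2\le\frac{1+\omega\log m}{\bar\theta}\le\alpha .$$

(a) For standardized $\mathbf X$, Theorem 1(a) and $\theta^\star\le\bar\theta$ give
$$\mathbb E\,\theta(\widehat{\mathbf W})\ge c\Big(1+\frac{\rho\log m}\pi\Big)\ge\frac c{2\pi}\,\alpha\,\theta^\star .$$

Now let $\mathbf X\ne0$ be any nonnegative matrix. Scale it so that its $s$ largest column sums have average one. Any solution $\mathbf W^0$ that uses these columns as a cluster has value at least one, and all other columns have sum at most one.

Form a standardized matrix $\mathbf X'$ by setting those $s$ columns to zero and appending one row that completes every column sum to one. For any feasible $\mathbf W$, the first operation lowers $\theta$ by at most one and the second raises it by at most one. Thus $|\theta_{\mathbf X}(\mathbf W)-\theta_{\mathbf X'}(\mathbf W)|\le1$.

Run Algorithm 1 on $\mathbf X'$ and return the better of $\widehat{\mathbf W}$ and $\mathbf W^0$ on $\mathbf X$. Its value is at least
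$$\max\big(1,\theta_{\mathbf X'}(\widehat{\mathbf W})-1\big)\ge\tfrac12\theta_{\mathbf X'}(\widehat{\mathbf W}).$$
Likewise $\theta^\star_{\mathbf X'}\ge\max(1,\theta^\star_{\mathbf X}-1)\ge\frac12\theta^\star_{\mathbf X}$. The ratio loses a factor of at most four.

(b) Let $\lambda_0=\min\big(1,1/(2\omega\log m)\big)$. Apply Theorem 2 with a rational $\lambda\le\lambda_0$ close to $\lambda_0$, and with $\beta$ close to $\lambda/2$. In the No case, $\theta^\star\le3m^{2\lambda\omega}\le3e$. The quotient $3e/(\beta\bar\theta)$ can be made arbitrarily close to
$$\frac{6e}{\lambda_0\bar\theta}\le12e\,\alpha<33\,\alpha .$$
On Yes instances, an algorithm with expected ratio $33\alpha$ would thus have expected value above $3e$ by a constant margin. Since $\theta\le m$, it would exceed $3e$ with probability bounded away from zero. It never does so on No instances, so repeating it would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

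When $\kappa\le1$, the solutions returned in (a) and the Yes solutions in (b) can all be taken disjoint. This proves the last assertion. $\blacksquare$

### A.7. Proof of Corollary 1

Here $\omega=1$ and $\rho\ge1-\epsilon$. The first claim follows from Theorem 1(b), since $\psi(1-\epsilon)-1=-\epsilon/(2-\epsilon)$.

For the second, apply Theorem 2 with $\beta=1-\epsilon$ and a rational $\lambda$ slightly above $2\beta/(1+\beta)$. At that limiting value,
$$\psi(\lambda)-1=\frac{4\beta}{1+3\beta}-1=-\frac\epsilon{4-3\epsilon}.$$
By continuity, $\lambda$ can be chosen so that every No instance has $\theta^\star/m<4m^{-\epsilon/(4-3\epsilon)}$. $\blacksquare$
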